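# Closed Cubics and Forced Oscillations: Confinement for the Second-Order Variational Problem on Generic Surfaces and Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral of the squared covariant acceleration of a closed curve does not control its length. We prove that the length is nevertheless bounded on each connected component of each sublevel set in three situations: for a $C^\infty$-open and dense set of metrics on every closed surface; for every positively curved closed surface with at least one non-parabolic closed geodesic; and for contractible curves on closed locally symmetric spaces. If such a manifold is simply connected, it carries infinitely many closed Riemannian cubics that are not geodesics. If its Euler characteristic is nonzero, every bounded, continuous, time-periodic force produces a forced oscillation, even without friction. In particular, the Furi–Pera conjecture holds for generic surfaces and for locally symmetric spaces.

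## 1. Introduction

In the second-order Herglotz problem one minimizes the final value of a function $z$ subject to $\dot z=L(t,x,\dot x,\omega,z)$, where $\omega=D^2x/dt^2$ is the covariant acceleration of a curve $x$. Machado, Abrunheiro and Martins [20] derived its Euler–Lagrange equation on the round sphere. They applied it to Riemannian cubics and to the pendulum in a resistive medium, and proposed other manifolds, notably Lie groups and symmetric spaces, as the next step. We study the existence of periodic solutions for these two applications beyond the round sphere.

Riemannian cubics [22] are the critical points of $J(x)=\frac12\int|\omega|^2dt$. When a boundary velocity is prescribed, $J$ is coercive and there is a good existence theory [15]. Otherwise the speed may escape to infinity while $J$ stays bounded, and minimizers may fail to exist [9]. For closed curves, $J$ vanishes on all iterates of all closed geodesics, and the question is whether it has other critical points. These are the proper biharmonic maps from the circle. Examples are known on surfaces with symmetry [2, 7], but we know of no existence theorem for generic metrics.

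The pendulum problem concerns the equation
$$\frac{D^2x}{dt^2}=f(t,x,\dot x)-\alpha\dot x \tag{1}$$
on a closed manifold $M$, where $f$ is bounded and periodic in $t$. A solution with the same period is a *forced oscillation*. One exists if $\chi(M)\ne0$ and $\alpha>0$ [4, 11]. Furi and Pera conjectured that friction is unnecessary, and proved this for the round two-sphere [12] and for round spheres of even dimension [13]. See [14] for their continuation method, [5] for a later statement of the frictionless question, and [23] for surfaces with boundary.

We reduce both questions to one property, which we call *confinement*. It implies that a contractible loop cannot be deformed into arbitrarily long loops while $J$ stays bounded. We prove confinement for

- a $C^\infty$-open and dense set of metrics on every closed surface;
- every positively curved closed surface with at least one non-parabolic closed geodesic, and every positively curved sphere of revolution;
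- every closed locally symmetric space.

For these manifolds we prove the Furi–Pera conjecture, with a speed bound independent of $\alpha\ge0$. For the simply connected ones, in particular for generic metrics on $S^2$, we obtain infinitely many nongeodesic closed cubics. We do not settle either question for *every* metric on a surface.

The idea of bounding the speed by a locally constant winding number is due to Furi and Pera [12, 13], whose number is specific to the round sphere. We count intersections with a Birkhoff section [6, 8] instead. This count jumps when a loop crosses the boundary of the section, and the main step is to correct it there. The multiplicity argument adapts ideas of Gromoll and Meyer [16, 17] and of Bangert [3]. The argument for symmetric spaces is in the spirit of Nekhoroshev's confinement near resonances [21].

Section 2 collects the geometric tools and Section 3 proves confinement. Closed cubics are treated in Section 4 and forced oscillations in Section 5. Section 6 gives examples, including a three-manifold on which confinement fails.

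## 2. Preliminaries on Loops and Geodesic Flows

Throughout, $M$ is a closed connected smooth Riemannian manifold, and periods are normalized to $1$. On the Hilbert manifold $\mathcal L=H^2(\mathbb R/\mathbb Z,M)$ put
$$J(x)=\frac12\int_0^1|\omega|^2dt,\qquad \ell(x)=\int_0^1|\dot x|\,dt,\qquad \mathcal L_c=\{J\le c\}.$$
For $x\in\mathcal L_c$ and all $t$,
$$\bigl|\,|\dot x(t)|-\ell(x)\bigr|\le\int_0^1|\omega|\,dt\le\sqrt{2c}. \tag{2}$$
Thus a subset of $\mathcal L_c$ on which $\ell$ is bounded is bounded in $H^2$. We call such a subset a *trap* if it is also open and closed in $\mathcal L_c$. We say that $M$ is *confining* if, for every $c>0$, each contractible loop of $\mathcal L_c$ lies in a trap.

For the rest of this section $M$ is a surface, $Y$ is its unit tangent bundle with the Sasaki metric, and $X$ is the geodesic vector field. Near a closed orbit of least period $T$ we use coordinates
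$$(\tau,w)\in\mathbb R\times\mathbb C,\qquad w=re^{i\theta},\qquad (\tau+T,w)\sim(\tau,\zeta w),\quad|\zeta|=1.$$
The orbit is $\{w=0\}$, and $X\tau=1$ on it. Write $X/(X\tau)=\partial_\tau+W(\tau,w)$. The orbit is *tame* if the coordinates can be chosen so that one of the following holds:

- **(E)** $W=iaw+O(r^3)$, with $a\in\mathbb R$ and $\zeta=1$;
- **(S)** $W=\mu\bar w^{\,p-1}+O(r^p)$, with $\mu>0$, $p\in\{2,3\}$ and $\zeta^p=1$.

Tameness is preserved when the geodesic is reversed. The orbit is *parabolic* if its linearized Poincaré map has trace $\pm2$.

**Lemma 2.1.** *Every non-parabolic closed orbit is tame.*

*Proof.* The linearized Poincaré map has determinant one. If it is hyperbolic, Floquet's theorem gives (S) with $p=2$ and $\zeta=\pm1$.

If it is elliptic, Floquet's theorem gives $W=iaw+O(r^2)$ with $\lambda=e^{iaT}\neq\pm1$. A quadratic term $q(\tau)w^j\bar w^k$ can be removed by a periodic change of coordinates when $\lambda^{j-k-1}\ne1$. The exponents are $1,-1,-3$, so (E) holds if $\lambda^3\ne1$.

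If $\lambda^3=1$, pass to the rotating coordinate $e^{-ia\tau}w$. Averaging reduces the remaining quadratic term to a constant multiple of $\bar w^2$. If the constant is zero we have (E). Otherwise a fixed rotation makes it positive, and we have (S) with $p=3$. ∎

A *Birkhoff section* is a compact immersed surface $\Sigma$ in $Y$ whose boundary covers finitely many closed orbits, whose interior is transverse to $X$, and which meets every orbit segment of some fixed length $T_0$.

For a finite union $B$ of closed orbits, let $\widehat Y$ be the compact manifold obtained from $Y\setminus B$ by attaching the tori $r=0$ of the coordinates $(\tau,r,\theta)$. The field $X$ extends smoothly to $\widehat Y$ and is tangent to its boundary. A *positive form* for $B$ is a smooth closed one-form $\eta$ on $\widehat Y$ with integer periods and $\eta(X)>0$. The next lemma is the standard averaging argument of Schwartzman and Fried [24, 10].

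**Lemma 2.2.** *The boundary $B$ of a Birkhoff section has a positive form.*

*Proof.* Coorient $\Sigma$ by $X$. Intersection with $\Sigma$ defines a class in $H^1(Y\setminus B;\mathbb Z)=H^1(\widehat Y;\mathbb Z)$. Represent it by a smooth closed form $\eta_0$ on $\widehat Y$.

The surface $\Sigma$ lifts to a compact immersed surface in $\widehat Y$, transverse to $\partial\widehat Y$. Locally this lift has finitely many sheets. Hence any two points of $Y\setminus B$ can be joined by a path whose length in $\widehat Y$ and algebraic intersection number with $\Sigma$ are uniformly bounded.

Closing an orbit segment of length $s$ by such a path shows that the integral of $\eta_0$ over the segment is at least $s/T_0-O(1)$. Let $\phi_t$ be the flow on $\widehat Y$. For large $s$, the form $\eta=s^{-1}\int_0^s\phi_t^*\eta_0\,dt$ satisfies $\eta(X)\ge1/(2T_0)$ in the interior, and hence everywhere. ∎

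We use two published genericity results. For a $C^\infty$-residual set of metrics on a closed surface, all closed geodesics and their iterates are nondegenerate, so none is parabolic [1]. For a $C^\infty$-residual set, the geodesic flow has a Birkhoff section [8].

## 3. Confinement for the Second-Order Functional

**Theorem 3.1.** *Let $M$ be a closed surface. Suppose that some finite union $B$ of tame closed orbits has a positive form. Then, for every $c>0$, every loop of $\mathcal L_c$ lies in a trap. In particular, $M$ is confining.*

*Proof.* We construct a number $\ell_0$ and a locally constant function $\nu$ on $\mathcal L_c\cap\{\ell>\ell_0\}$ such that
$$c_1\ell\le\nu\le c_2\ell \tag{3}$$
for positive constants $c_1,c_2$. This suffices. For $N>c_2\ell_0$, the set $\{\ell>\ell_0,\ \nu>N\}$ is open and closed in $\mathcal L_c$. Its complement is a trap, and these traps exhaust $\mathcal L_c$ as $N\to\infty$.

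*Step 1: long loops are approximate orbits.* Let $x\in\mathcal L_c$ have length $\ell\ge2\sqrt{2c}$. Parametrize the loop $u=\dot x/|\dot x|$ in $Y$ by the arc length $s$ of $x$. Then $du/ds=X(u)+e$, where $|e|$ is the absolute geodesic curvature. By (2),
$$\int|e|\,ds\le\int_0^1\frac{|\omega|}{|\dot x|}\,dt\le\varepsilon:=\frac{2\sqrt{2c}}{\ell}. \tag{4}$$

Fix disjoint tubes around the orbits of $B$ on which $\frac12\le X\tau\le2$. Inside a tube use the time $\sigma$ defined by $d\sigma=(X\tau)\,ds$, and let a prime denote $d/d\sigma$. Then
$$\tau'=1+e_1,\qquad w'=W(\tau,w)+e_2,\qquad\int(|e_1|+|e_2|)\,d\sigma\le C_0\varepsilon \tag{5}$$
over one period. In each tube the positive form can be written as
$$\eta=m\,d\theta+n\,d\tau+dh,$$
with real constants $m,n$ and a bounded function $h$. Integrate $\eta$ along long orbit segments in the torus $r=0$, taking $\theta=0$ in case (S). This gives $ma+n>0$ in case (E), and $n>0$ in case (S).

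Below we choose constants $R,\delta,\rho$, and then take $\ell_0$ large.

*Step 2: orbits of type (E).* Let $R>2C_0$, and suppose that $r<2R\varepsilon$ at some point of $u$. As long as $r\le3R\varepsilon$, (5) bounds the total variation of $e^{-ia\sigma}w$ within one period by
$$C_0\varepsilon+O(\ell R^3\varepsilon^3)\le2C_0\varepsilon.$$
The inequality holds for large $\ell$ because $\ell\varepsilon^2\to0$. Therefore the *whole* loop stays in $r<3R\varepsilon$.

The total increment $\Delta\tau$ is then a multiple of the period of the orbit. It is locally constant in $x$ and comparable to $\ell$. For these loops define
$$\nu(x)=\left\lfloor(ma+n)\Delta\tau+\tfrac12\right\rfloor. \tag{6}$$

If also $\min r>R\varepsilon$, the argument of $e^{-ia\sigma}w$ varies by at most $2C_0/R$. Hence
$$\Bigl|\int_u\eta-(ma+n)\Delta\tau\Bigr|\le\frac{2|m|C_0}{R}+O(\varepsilon)<\frac12$$
for $R$ and $\ell_0$ large. Since $\eta$ has integer periods,
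$$\nu(x)=\int_u\eta\qquad\text{when }R\varepsilon<\min r<2R\varepsilon. \tag{7}$$

*Step 3: orbits of type (S).* Put $\psi=p\theta$. Take $\delta$ small and $0<\rho\le e^{-4}\delta$. In the region $\mathcal A=\{\rho/2\le r\le2\delta\}$, equation (5) gives
$$(\log r)'=\mu r^{p-2}\bigl(\cos\psi+O(\delta)\bigr)+e_3,\qquad
\psi'=-p\mu r^{p-2}\bigl(\sin\psi+O(\delta)\bigr)+e_4.$$
For large $\ell$, the integral of $|e_3|+|e_4|$ over one period is less than $1/100$. We call the remaining terms the *drift*. The sector $S_k=\{|\psi-k\pi|\le\pi/3\}$ is *outgoing* for $k$ even and *incoming* for $k$ odd. While $u$ stays in $\mathcal A$, the following hold.

(i) Once $|\psi-k\pi|\le\pi/4$ with $k$ even, $u$ remains in $S_k$. Indeed, the drift of $\psi$ points towards $k\pi$ where $\pi/4\le|\psi-k\pi|\le\pi/3$. In $S_k$ the drift of $\log r$ is positive and bounded away from zero.

(ii) Where $\operatorname{dist}(\psi,2\pi\mathbb Z)\ge\pi/4$, we have $\cos\psi-p\sin^2\psi\le-\frac14$. So the drift of $\log r-\cos\psi$ is negative and bounded away from zero. On any such time interval, $\log r$ increases by less than $3$.

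Since $\log(\delta/(2\rho))>3$, these two facts give a third.

(iii) If $u$ travels from $r=\rho$ to $r=\delta/2$, it arrives in an outgoing sector. It stays in that sector, with $r>\delta/4$, until it reaches $r=2\delta$. The same holds in backward time with incoming sectors.

By (i) and (ii), a long closed loop cannot stay in $\mathcal A$. A loop contained in $r\le\delta$ therefore reaches $r<\rho$, and by (iii) it is contained in $r<\delta/2$. Such loops form an open and closed set. On this set we put $\nu=\Delta\tau$, which is locally constant and satisfies (3).

For any other loop, a *deep passage* is a maximal time interval on which $r<\delta$ and on which $r$ takes a value below $\rho$. There are finitely many. Lift one to the cover of the tube with coordinates $(\tau,w)$. By (iii) it starts in an incoming sector $S_k$ and ends in an outgoing sector $S_{k'}$. The odd number $k'-k$ is determined modulo $2p$, even if the passage hits $w=0$. Let $j$ be its representative in $(-p,p]$.

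Replace the passage by a path in $0<r\le\delta$ that has the same lifted endpoints and along which a continuous determination of $\psi$ goes from $S_k$ to $S_{k+j}$. This fixes the homotopy class of the replacement.

(iv) A passage with $\rho/2\le\min r\le\rho$ is homotopic to its replacement in $Y\setminus B$. Indeed, by (i) it cannot get past the sectors $S_{k\pm1}$, so it ends in one of them, and both $1$ and $-1$ belong to $(-p,p]$.

*Step 4: definition and local constancy.* It remains to define $\nu$ for loops that have $r>R\varepsilon$ in all tubes of type (E) and are not contained in the set $r\le\delta$ of a tube of type (S). Replace all deep passages of such a loop $u$, obtaining a loop $\tilde u$ in $Y\setminus B$, and set
$$\nu(x)=\int_{\tilde u}\eta.$$
This definition and (6) are made on open sets, and by (7) they agree on the overlap.

Consider a $C^1$-small change of $x$. By (iii), a deep passage cannot split into two deep passages, two deep passages cannot merge, and the entry and exit sectors do not change. A deep passage can appear or disappear only when its minimal radius passes through $\rho$. By (iv), replacing such a passage does not change the homotopy class. So the free homotopy class of $\tilde u$ in $Y\setminus B$ is locally constant, and hence so is $\nu$.

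*Step 5: proof of (3).* Only the loops of Step 4 remain. On the replacement of a deep passage, the integral of $\eta$ is $n\Delta\tau+O(1)$, where the bound does not depend on $\rho$. The increment $\Delta\tau$ is comparable to the duration of the passage. By the equation for $\log r$, it is at least a fixed multiple of $\log(\delta/\rho)$. For $\rho$ small, the integral therefore lies between two positive multiples of the duration.

Outside the deep passages we integrate $\eta(X)+\eta(e)$. The first term lies between two positive constants. The norm of $\eta$ is $O(1/r)$ near $B$, so it is $O(1/\varepsilon)$ on this part of $u$. By (4), the second term contributes $O(1)$ in total. Adding the contributions gives (3) for large $\ell_0$. ∎

**Corollary 1.** *On every closed surface, the confining metrics contain a $C^\infty$-open and dense set.*

*Proof.* Consider the metrics for which some finite union of non-parabolic closed orbits has a positive form. They are confining by Lemma 2.1 and Theorem 3.1. They are dense by Lemma 2.2 and the two genericity results.

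To see that they form an open set, identify the unit tangent bundles of nearby metrics radially. Non-parabolic orbits persist under perturbation and remain non-parabolic. After conjugation by a diffeomorphism close to the identity, the perturbed field is tangent to the same set $B$. Its lift to $\widehat Y$ is close to the lift of $X$, so the same form is still positive. ∎

**Corollary 2.** *A closed surface of positive curvature with at least one tame closed geodesic is confining.*

*Proof.* Let $\beta$ be this geodesic, which need not be simple. Cut the circle bundle $\beta^*Y$ along $\pm\dot\beta$. The result is a compact immersed surface $\Sigma$ whose boundary orbits are tame and whose interior is transverse to $X$. We check that it is a Birkhoff section, as in Birkhoff's classical case [6].

Let $0<\kappa^2<\min K$. Let $\gamma$ be a unit-speed geodesic segment disjoint from $\beta$, and put $d(t)=\operatorname{dist}(\gamma(t),\beta)$. Focal point comparison gives $d<\pi/(2\kappa)$. Apply the second variation formula to a shortest segment from $\beta$ to $\gamma(t)$, with normal variation proportional to $\cos\kappa s$. It gives
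$$\ddot d\le-\kappa\tan(\kappa d)\,(1-\dot d^{\,2})$$
in the sense of upper support functions. Thus the positive function $y=\sin\kappa d$ satisfies $\ddot y+\kappa^2y\le0$ in the same sense. By Sturm comparison, $\gamma$ has length at most $\pi/\kappa$. Now apply Lemma 2.2 and Theorem 3.1. ∎

In higher dimensions we use algebraic structure in place of a section.

**Theorem 3.2.** *Every closed locally symmetric space is confining.*

*Proof.* The universal cover is $S\times H$, where $S$ is a symmetric space of compact type and $H$ is a Hadamard manifold. Deck transformations respect this splitting. A contractible loop of $\mathcal L_c$ lifts to a loop $(x_S,x_H)$.

Let $\ell_H$ be the length of $x_H$. The Hessian of $\frac12\operatorname{dist}(\cdot,x_H(0))^2$ is at least the metric. Integrating the second derivative of this function along $x_H$ gives $0\ge\ell_H^2-\ell_H\sqrt{2c}$. So $\ell_H\le\sqrt{2c}$, and we may assume that $S$ is not a point.

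Embed the isometry group of $S$ in $U(N)$, and let $g(t)$ be the geodesic symmetry at $x_S(t)$. The map sending a point to its symmetry is a totally geodesic immersion, since it takes geodesics to translates of one-parameter groups of transvections. Hence
$$\dot g=iAg,\qquad \int_0^1\|\dot A\|\,dt\le C_1,\qquad|\dot x_S|\le C_1\|A\|,$$
where $A$ is periodic and Hermitian, and $C_1$ depends only on $M$ and $c$. The matrix $A$ is traceless because the isometry group is semisimple.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\bar A=\int_0^1A\,dt$, and put $s_k=\lambda_1+\dots+\lambda_k$, so that $s_0=s_N=0$. A change of lift conjugates $g$. So the $s_k$ are continuous functions of the loop in $M$. We claim that
$$\lambda_k-\lambda_{k+1}\ge D>0\quad\Longrightarrow\quad|e^{is_k}-1|\le C_2/D, \tag{8}$$
where $C_2$ depends only on $N$ and $C_1$.

Let all matrices act on $\Lambda^k\mathbb C^N$. There $s_k$ is a simple eigenvalue of $\bar A$, at distance at least $D$ from the others. Let $v$ be a unit eigenvector, and put $E=A-\bar A$ and $b=\langle Ev,v\rangle$. Define $q(t)\perp v$ by $(\bar A-s_k)q=Ev-bv$. Both $\sup|q|$ and $\int|\dot q|$ are $O(1/D)$, and
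$$A(v-q)=(s_k+b)(v-q)+(b-E)q.$$
So the function $\varphi(t)=\langle g(t)g(0)^{-1}v,\,v-q(t)\rangle$ satisfies $\dot\varphi=i(s_k+b)\varphi$ up to an error that is $O(1/D)$ in $L^1$. Since $\varphi(0)=\varphi(1)=1$ and $\int b=0$, claim (8) follows.

Take $D\in2\pi\mathbb N$ with $D>C_2$, and put $h_k=\pi+Dk(N-k)$. Suppose that $s_j\le h_j$ for $0<j<N$, with equality for $j=k$. Then
$$\lambda_k-\lambda_{k+1}=2s_k-s_{k-1}-s_{k+1}\ge2D,\qquad e^{is_k}=-1,$$
contrary to (8). So the contractible loops with $s_j<h_j$ for all $0<j<N$ form an open and closed subset of $\mathcal L_c$.

On this subset $\lambda_1<h_1$ and $-\lambda_N<h_{N-1}$. Hence $\bar A$, $A$ and the length are bounded, and the subset is a trap. It contains any given contractible loop of $\mathcal L_c$ once $D$ is large. ∎

## 4. The Periodic Second-Order Variational Problem

For the Lagrangian $L=\frac12|\omega|^2$, the Herglotz functional is $z(1)=z(0)+J(x)$. We impose periodic boundary conditions on $x$.

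> **Problem ($\mathcal P_V$):** Find critical points $x\in\mathcal L$ of $J$ with $J(x)>0$.

These are the smooth, nongeodesic, $1$-periodic solutions of the equation of Riemannian cubics [22],
$$\frac{D^2\omega}{dt^2}+R(\omega,\dot x)\dot x=0. \tag{9}$$
Two solutions are *distinct* if they are not related by an affine change of time. The iterates $x^m(t)=x(mt)$ satisfy $J(x^m)=m^4J(x)$.

**Lemma 4.1.** *$J$ satisfies the Palais–Smale condition on every trap.*

*Proof.* Embed $M$ isometrically in a Euclidean space, with second fundamental form $\mathrm{II}$ and tangential projection $P$. Then
$$J(x)=\tfrac12\int|\ddot x|^2-\tfrac12\int|\mathrm{II}_x(\dot x,\dot x)|^2.$$
A Palais–Smale sequence $x_j$ in a trap has a subsequence converging to some $x$, weakly in $H^2$ and strongly in $C^1$. The tangent fields $\xi_j=P(x_j)(x_j-x)$ are bounded in $H^2$ and tend to zero in $C^1$. So $dJ(x_j)\xi_j\to0$ gives $\int\langle\ddot x_j,\ddot\xi_j\rangle\to0$.

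Moreover, $(I-P(x_j))\ddot x_j=\mathrm{II}(\dot x_j,\dot x_j)$ converges to $(I-P(x))\ddot x$. It follows that $\xi_j-(x_j-x)\to0$ in $H^2$. Hence $\int\langle\ddot x_j,\ddot x_j-\ddot x\rangle\to0$, and the convergence is strong. ∎

Traps are invariant under the negative gradient flow, so the usual deformation lemma applies inside them.

**Theorem 4.2.** *If $M$ is simply connected, of dimension at least two, and confining, then Problem $(\mathcal P_V)$ has infinitely many distinct solutions. In particular, this holds for a $C^\infty$-open and dense set of metrics on $S^2$.*

*Proof.* Suppose not. Then there is a finite, possibly empty, list $x_1,\dots,x_r$ such that every critical point with $J>0$ is a time shift of some $x_i^m$. Each positive level contains at most $r$ critical circles, and
$$\#\{\text{critical values in }(0,c]\}=O(c^{1/4}). \tag{10}$$

*Step 1: there is $N$ such that each of these critical circles, say at level $c$, has a neighbourhood meeting at most $N$ components of $\{J<c\}$.*

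Time shifts preserve each component. So it is enough to find such a neighbourhood of $y=x^m$, where $x=x_i$. Work in the exponential chart at $y$. The Hessian is a compact perturbation of the $H^2$ inner product, so it has finite index and nullity.

Suppose first that the index is positive. The splitting lemma [16] gives local coordinates in which
$$J=c+|\xi_+|^2-|\xi_-|^2+h(\xi_0),\qquad h(0)=0.$$
Take a product of balls on which $|\xi_-|\le\varrho$ and $|h|<\varrho^2$. Starting from a point with $J<c$, shrink $\xi_+$ to zero, push $\xi_-$ out to norm $\varrho$, and then shrink $\xi_0$ to zero. This path stays in $\{J<c\}$ and ends on a sphere. So the neighbourhood meets at most two components.

Suppose now that the index is zero. Consider the solutions of the linearization of (9) along $x$ that have some integer period. They form a finite-dimensional space, so they have a common period $d_0$. Put $d=\gcd(m,d_0)$. The kernel of the Hessian at $y$ is then fixed pointwise by the shift $t\mapsto t+d/m$.

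Near $y$, the functional is strictly convex on each slice orthogonal to the kernel. By the implicit function theorem, it has a unique minimizer near $y$ on each nearby slice. The shift preserves each slice, so it fixes these minimizers. They are therefore iterates $v^{m/d}$ of loops $v$ close to $x^d$. Thus every loop close to $y$ with $J<c$ is joined within $\{J<c\}$ to such an iterate, with $J(v)<J(x^d)$.

Iteration is continuous and multiplies $J$ by a constant, and only finitely many pairs $(x_i,d)$ occur. So it suffices to show that a neighbourhood of $x^d$ meets finitely many components of $\{J<J(x^d)\}$.

Take as this neighbourhood a trap in $\mathcal L_{J(x^d)+1}$ containing $x^d$. Every component meeting the trap lies in it. By Lemma 4.1, such a component contains a minimizer of $J$, which is a critical point. The critical points in the trap with $J<J(x^d)$ consist of a compact set of geodesics and finitely many circles. This compact set meets only finitely many components of the open set $\{J<J(x^d)\}$. Step 1 follows.

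*Step 2: the iterates of a geodesic can be joined at cubic cost.*

By the Lyusternik–Fet theorem, $M$ has a nonconstant closed geodesic $\beta$. Choose a smooth function $\phi$ on $[0,1]$ equal to $t$ near $0$ and to $t+1$ near $1$. Since $M$ is simply connected, there is a smooth homotopy $p_s$ from $\beta|_{[0,1]}$ to $\beta\circ\phi$ that agrees with $\beta$ near both ends.

Replace $\beta^j$ on $[0,1/j]$ by $p_s(jt)$. The resulting loops satisfy $J\le Cj^3$, with $C$ independent of $j$ and $s$. The last of them has the form $\beta((j+1)t+\chi(t))$ with $\chi$ periodic. Scaling $\chi$ to zero decreases $J$ and leads to $\beta^{j+1}$. So $\beta^1,\dots,\beta^k$ lie in one path component of $\mathcal L_{Ck^3}$.

*Step 3: counting.*

Fix $k$, and let $n(c)$ be the number of components of $\{J<c\}$ that contain one of $\beta^1,\dots,\beta^k$. This function is nonincreasing. It is left-continuous because paths are compact. By Step 2, it equals $1$ for $c>Ck^3$.

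The lengths of closed geodesics form a null set, by Sard's theorem applied to the energy on spaces of broken geodesics. Between each two consecutive numbers $\ell(\beta^j)$, choose a length outside this set. By (2) and weak lower semicontinuity, $J$ has a positive lower bound on the loops of each chosen length. Hence $n(c)=k$ for small $c>0$.

Given $c>0$, let $U$ be the union of the neighbourhoods from Step 1 at level $c$. It is empty if $c$ is a regular value. Apply the deformation lemma in a trap of $\mathcal L_{c+1}$ containing $\beta^1,\dots,\beta^k$. For some $\epsilon>0$, every path in $\{J<c+\epsilon\}$ between two of these geodesics can be deformed, with fixed ends, into $\{J<c\}\cup U$.

If its ends lie in different components of $\{J<c\}$, both components must meet $U$. So $n$ jumps only at critical values, each time by at most $rN$. By (10),
$$k-1\le rN\cdot O\bigl((Ck^3)^{1/4}\bigr)=O(k^{3/4}),$$
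which is impossible for large $k$. The last assertion of the theorem follows from Corollary 1. ∎

## 5. Forced Oscillations from a Control Viewpoint

The control system behind the second-order problem is $\dot x=v$, $Dv/dt=u$. Equation (1) arises from the feedback $u=f(t,x,v)-\alpha v$.

> **Problem ($\mathcal P_C$):** Given $\alpha\ge0$ and a continuous force $f(t,x,v)\in T_xM$, of period $1$ in $t$ and with $|f|\le A$, find a $1$-periodic solution of (1).

**Theorem 5.1.** *Let $M$ be confining, with $\chi(M)\ne0$. Then Problem $(\mathcal P_C)$ has a contractible solution whose speed is bounded by a constant depending only on $M$ and $A$.*

*Proof.* We use continuation, as in [14]. Assume first that $f$ is smooth and that $A>0$. Choose a Morse function $V$ with $|\nabla V|\le A$, and consider
$$\frac{D^2x}{dt^2}=\lambda\bigl(f-\alpha\dot x\bigr)-(1-\lambda)\bigl(\nabla V+\dot x\bigr),\qquad0\le\lambda\le1. \tag{11}$$
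The right side has the form $f_\lambda-\alpha_\lambda\dot x$, with $|f_\lambda|\le A$ and $\alpha_\lambda\ge0$. For a periodic solution, differentiating $|\dot x|^2$ at its maximum gives $\alpha_\lambda\max|\dot x|\le A$. So $|\omega|\le2A$, and every $1$-periodic solution belongs to $\mathcal L_{2A^2}$.

The constant loops form a connected set. They therefore lie in one trap $\Omega\subset\mathcal L_{2A^2}$, which we may take to consist of contractible loops.

Let $\Pi_\lambda:TM\to TM$ be the time-one map of (11). It is globally defined because the force grows at most linearly in the velocity. Consider the pairs $(\lambda,v)$ for which $\Pi_\lambda(v)=v$ and the corresponding loop lies in $\Omega$. Since $\Omega$ is a trap, they form a compact and relatively open subset of the set of all fixed pairs. Hence the fixed point index of $\Pi_\lambda$ on the $\lambda$-slice of this subset does not depend on $\lambda$.

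For $\lambda=0$, the function $\frac12|\dot x|^2+V(x)$ has derivative $-|\dot x|^2$. The periodic solutions are thus the constant loops at critical points of $V$. A critical point of Morse index $i$ is a hyperbolic equilibrium with exactly $i$ unstable eigenvalues, all real. It contributes $(-1)^i$ to the index. The total is $\chi(M)\ne0$, so there is a solution in $\Omega$ for $\lambda=1$. Its speed is bounded by (2).

If $f$ is only continuous, approximate it locally uniformly by smooth periodic forces bounded by $A+1$. The corresponding solutions have uniformly bounded speed and acceleration. A subsequence converges in $C^1$ to a solution of (1). ∎

**Corollary 3.** *The Furi–Pera conjecture, which is the case $\alpha=0$ of Problem $(\mathcal P_C)$, holds for*

1. *a $C^\infty$-open and dense set of metrics on every closed surface with $\chi\ne0$;*
2. *every positively curved closed surface with a tame closed geodesic, in particular with a non-parabolic one;*
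3. *every closed locally symmetric space with $\chi\ne0$.*

**Remark 1.** The set of metrics in item 1 does not depend on the force, its size or its period.

## 6. Illustrative Examples

### 6.1. Convex Surfaces

Consider the equator of a positively curved sphere of revolution. Take $\tau$ proportional to the longitude, and choose rotation-invariant transverse coordinates. Then $W$ does not depend on $\tau$, and its linear part can be written as $iaw$ with $a\ne0$. The numbers $a(j-k-1)$ are nonzero for $j+k=2$. So a change of $w$ independent of $\tau$ removes all quadratic terms. The equator is therefore of type (E), even when it is parabolic, and Corollary 2 applies. The round metric gives back the theorem of [12].

On an ellipsoid with three different axes, the closed geodesic through the umbilics is hyperbolic [19, §3.5]. Consequently, *every ellipsoid in $\mathbb R^3$* has infinitely many distinct nongeodesic closed cubics. A frictionless particle on it has a forced oscillation under every bounded, continuous, periodic force.

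The same conclusions hold for every positively curved two-sphere whose geodesic flow has positive topological entropy, since such a flow has a hyperbolic closed orbit [18].

### 6.2. The Heisenberg Group

Confinement can fail in dimension three. Give the Heisenberg group $\mathbb C\times\mathbb R$ the left-invariant metric
$$|d\zeta|^2+\bigl(dy-\tfrac12\operatorname{Im}(\bar\zeta\,d\zeta)\bigr)^2.$$
Put $p=\dot y-\frac12\operatorname{Im}(\bar\zeta\dot\zeta)$. In the left-invariant orthonormal frame, the covariant acceleration is $(\ddot\zeta-ip\dot\zeta,\ \dot p)$.

Let $\Theta(t)=j_0\sin2\pi t$, where $j_0$ is a zero of the Bessel function of order zero. Then $G(t)=\int_0^te^{i\Theta}$ is a closed plane curve. Its signed area is zero, because $\dot G(t+\frac12)=\overline{\dot G(t)}$. So, for every $\lambda\ge0$, the conditions
$$\zeta=\lambda G,\qquad p=\dot\Theta,\qquad y(0)=0$$
define a closed curve. Its covariant acceleration is $(0,\ddot\Theta)$, and its length is at least $\lambda$. Hence $J$ is constant on a connected family of contractible loops of unbounded length. No compact quotient of this group by a lattice is confining.

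## 7. Conclusions

Confinement replaces the coercivity that the second-order problem loses under periodic boundary conditions. It holds for generic surfaces, for positively curved surfaces with one tame closed geodesic, and for closed locally symmetric spaces. It yields infinitely many closed cubics in the simply connected case, and frictionless forced oscillations when the Euler characteristic is nonzero.

We have not decided whether every closed surface is confining. By Corollary 2, all closed geodesics of a positively curved exception would be parabolic, and its geodesic flow would have zero topological entropy. In dimension three, the Heisenberg example shows that some geometric hypothesis is necessary.
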